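\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\re}{{\mathbb R}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bc}{{\boldsymbol{c}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bq}{{\boldsymbol{q}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\operatorname{co}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\newtheorem*{problem}{Problem EE$_k$}

\title{Ellipses in elliptic polytopes:\\ the exact accuracy exponent under SETH\\ and a smoothed analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

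\begin{document}
\maketitle

\begin{abstract}
The basic step in the construction of an elliptic polytope is to decide whether an ellipse lies in the convex hull of other ellipses with the same centre. We show that this is coNP-hard even if the other ellipses are segments, which confirms a conjecture of Mejstrik and Protasov. Our main result concerns the cost of accuracy. For an ellipsoid of fixed dimension $k\ge2$, the relative accuracy~$\eps$ is reached by $O(\eps^{-(k-1)/2})$ convex programs. Under the Strong Exponential Time Hypothesis (SETH), no algorithm that is polynomial in the input size has a smaller exponent. Under the same hypothesis, the exponent in Vavasis' algorithm for nonconvex quadratic programming is optimal. On the other hand, let the ellipsoid alone undergo a uniformly random linear perturbation of a small relative size~$\sigma$. Then the corner cutting method decides the inclusion exactly with $O(\sigma^{-(k-1)/2})$ norm evaluations on average, and its cost of computing the dilation factor grows only logarithmically in~$1/\eps$.

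\begin{flushright}
\textbf{AMS 2020} {\em Mathematical Subject classification: 52A21, 90C26, 68Q17, 15A60}
\end{flushright}
\end{abstract}

\section{Introduction}

An \emph{elliptic polytope} in $\re^d$ is the convex hull of finitely many two-dimensional ellipses centred at the origin. Segments are admitted as degenerate ellipses. Mejstrik and Protasov~\cite{MP} reduced the construction of these sets to one geometric test, the inclusion of an ellipse, and asked for its complexity. We answer this question in the worst case, under standard hypotheses, and for randomly perturbed data.

\subsection{Motivation}

The Invariant polytope algorithm~\cite{GP} computes the joint spectral radius of a family of matrices by building a convex body that all the normalised matrices map into itself. If the leading eigenvalue of the optimal product is real, the body is a polytope, and each redundant vertex is recognised by one linear program. If this eigenvalue is not real, the vertices become ellipses. No equally simple test is known for them.

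Three methods are studied in~\cite{MP}. The complex polytope method is fast, but may err by a factor of two. The corner cutting method and the projection method reach any relative accuracy~$\eps$. Their guaranteed cost is of order $\eps^{-1/2}$ convex programs, just as for a polygon circumscribed about the ellipse. Yet the number of corner cuts seen in the experiments is of order $\log(1/\eps)$. So there are two questions. Can some method beat the polygon on all inputs? Why does corner cutting beat it in practice?

\subsection{The statement of the problem}

We allow the tested ellipsoid to have any fixed dimension $k\ge2$. The case $k=2$ is Problem~EE of~\cite{MP}. Let $B^k$ be the Euclidean unit ball in~$\re^k$.

\begin{problem}
Given an elliptic polytope $P\subset\re^d$ and a $d\times k$ matrix~$V$ of rank~$k$, decide whether the ellipsoid $E_0=VB^k$ lies in~$P$.
\end{problem}

\begin{defi}\label{d.app}
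Following~\cite{MP}, a method has accuracy $\eps$ if it always returns a true statement of one of the forms $E_0\not\subset P$ and $(1-\eps)E_0\subset P$.
\end{defi}

By duality, the problem amounts to maximising a positive semidefinite quadratic form of rank~$k$ over the polar of~$P$. Conjecture~3.3 of~\cite{MP} says that this is NP-hard for $k=2$ and a centrally symmetric polyhedron.

\subsection{Known results}

Containment problems are known to be hard when the inner body has unbounded dimension, see~\cite{KTT}\cite{KSA} and the references there. Knauer, K\"onig and Werner~\cite{KKW} proved that maximising the Euclidean norm over a polytope is W[1]-hard with respect to the dimension. Their quadratic form has full rank.

The closest results for small rank are due to Pardalos and Vavasis~\cite{PV} and to Matsui~\cite{Mat}. They proved NP-hardness of quadratic programming with one negative eigenvalue. Their idea is to pack many variables into one number by a positional system and to linearise the square of that number. We use this idea too. Their polyhedra are not symmetric, but the bare NP-hardness statement below should be regarded as a close relative of their theorems. Those theorems exclude a running time polynomial in $\log(1/\eps)$, unless $\mathrm P=\mathrm{NP}$, but do not give the right power of~$1/\eps$. For $t$ negative eigenvalues, the algorithm of Vavasis~\cite{V} has the power~$t/2$. We are not aware of a matching lower bound in the literature.

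Smoothed analysis was introduced in~\cite{ST}. Kelner and Nikolova~\cite{KN} applied it to low-rank quasi-concave minimisation over polytopes with polynomially bounded integer vertices. They count the vertices of a random projection, which is not possible for curved bodies.

\subsection{The main results and the structure of the paper}

Section~\ref{s.prelim} fixes the notation and the complexity hypotheses. In Section~\ref{s.sym} we pass from a polyhedral cone and a paraboloid to a symmetric polytope and an ellipsoid.

The main result is Theorem~\ref{th.main} in Section~\ref{s.hard}. It concerns the case when $P$ is an ordinary polytope. Problem~EE$_k$ is then coNP-complete, so the conjecture is true. Under SETH it cannot be solved with accuracy~$\eps$ in time $O(\eps^{-(k-1)/2+\delta}L^C)$, where $L$ is the input size. For any given $\delta>0$ and~$C$, this holds already in a fixed dimension~$d$, which depends on $k,\delta,C$. Under the weaker hypothesis ETH, no exact algorithm runs in time $g(d)L^{o(d)}$. For $k=2$, saving all powers of $\log(1/\eps)$ over the polygon would already give a lower bound for Boolean formulas (Theorem~\ref{th.log}).

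In Section~\ref{s.cut} we analyse the corner cutting method for every~$k$ (Theorem~\ref{th.cut}). It attains the exponent $(k-1)/2$ in the worst case. After a uniformly random linear perturbation of $E_0$ of a small size~$\sigma$, the expected number of norm evaluations for the exact answer is $O(\sigma^{-(k-1)/2})$. This bound does not depend on~$P$, $N$ or~$d$. Its exponent is also optimal if SETH holds for randomised algorithms.

Section~\ref{s.app} contains applications to extremal norms and to quadratic programming. None of our results concerns the termination of the Invariant polytope algorithm itself.

\section{Preliminary facts and notation}\label{s.prelim}

Vectors are set in bold, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. We fix $k\ge2$ and put $t=k-1$. The number of ellipses that generate $P$ is~$N$. We assume that $P$ spans~$\re^d$; otherwise one checks that $E_0$ lies in the span of~$P$ and passes to that span. Let $\|\cdot\|_P$ be the norm with the unit ball~$P$, and let $P^\circ$ be the polar of~$P$. The \emph{dilation factor} is
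\begin{equation}\label{eq.nu}
\nu\ =\ \max_{|\bu|=1}\|V\bu\|_P\ =\ \max_{\bxi\in P^\circ}|V^T\bxi| .
\end{equation}
Thus, $E_0\subset P$ if and only if $\nu\le1$. If $P=\co\{\pm\ba_1,\dots,\pm\ba_N\}$, then $P^\circ$ is given by the inequalities $|(\ba_j,\bxi)|\le1$. One value of $\|\cdot\|_P$ is found by a linear program in this case, and by a conic program in general~\cite[Section~7.2]{MP}.

In the lower bounds all data are rational, and $L$ is their total bit length. We use two hypotheses from~\cite{IP}\cite{IPZ}. Let $s$ be the number of Boolean variables. \emph{ETH} says that for some $c>0$, 3-SAT cannot be solved in time $O(2^{cs})$. \emph{SETH} says that for every $c<1$ there is $q$ such that $q$-SAT cannot be solved in time $O(2^{cs})$.

\section{From a cone to a symmetric polytope}\label{s.sym}

Let $w$ be one of the coordinates in~$\re^d$. Let $y,X_1,\dots,X_t,\ell_1,\dots,\ell_J$ be rational linear forms, where $X_1,\dots,X_t$ are linearly independent and do not involve~$w$. Consider the cone and the quadratic form
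\begin{equation}\label{eq.CQ}
\mathcal C=\{\bxi\ |\ \ell_j(\bxi)\ge0,\ j=1,\dots,J\},\qquad Q=wy-X_1^2-\dots-X_t^2 .
\end{equation}
We call an integer $R\ge k$ a \emph{bound} for these data if two conditions hold. First, the absolute values of the coefficients of each linear form sum to at most~$R$. Second, there is a point $\bxi^\circ$ with $\|\bxi^\circ\|_\infty\le R$, $w(\bxi^\circ)\ge0$ and $\ell_j(\bxi^\circ)\ge1$ for all~$j$.

The next lemma enforces central symmetry at a price that is only polynomial in~$R$.

\begin{lma}\label{l.sym}
Let $R$ be a bound, let $\gamma\in(0,1]$ be rational, and let $\eps=\gamma/(128R^{10})$. One can construct in polynomial time an instance of Problem~EE$_k$ in $\re^d$, generated by $d+J+1$ segments, with the following properties.

a) If some $\bxi\in\mathcal C$ has $\|\bxi\|_\infty\le R$, $w=1$ and $Q=0$, then $\nu\ge1+2\eps$.

b) If $Q\ge\gamma w^2$ on $\mathcal C$, then $\nu\le1-2\eps$.
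\end{lma}

\begin{proof}
Put $\Lambda=16R^{10}$ and $h=w+y/\Lambda$. Let $K$ be the symmetric polytope
$$
\|\bxi\|_\infty\le R,\qquad |h|\le1,\qquad |\ell_j-R^2h|\le R^2,\quad j=1,\dots,J,
$$
and let $P=K^\circ$. The form
$$
F\ =\ \Bigl(w-\frac y\Lambda\Bigr)^2+\sum_{i=1}^t\Bigl(\frac{X_i}{2R^5}\Bigr)^2\ =\ h^2-\frac{4Q}{\Lambda}
$$
is a sum of squares of $k$ independent rational linear forms. Take them, multiplied by $1+2\eps$, as the columns of~$V$. By~\eqref{eq.nu}, we have $\nu^2=(1+2\eps)^2\max_KF$.

a) At the given point, $y=\sum X_i^2\ge0$, so $h\ge1$. Also $0\le\ell_j\le R^2$. Hence $\bxi/h\in K$ and $F(\bxi/h)=1$.

b) Let $\bxi\in K$. By symmetry we may assume that $\eta=1-h(\bxi)\in[0,1]$. Then $\ell_j(\bxi)\ge-R^2\eta$, and therefore $\bxi'=\bxi+R^2\eta\,\bxi^\circ\in\mathcal C$. Each of the forms $w,y,X_i$ is at most $R^2$ in modulus at~$\bxi$, and changes by at most $R^4\eta$ on passing to~$\bxi'$. So each of the $k$ terms of $Q$ changes by at most $2R^6\eta+R^8\eta^2\le2R^8\eta$. Thus $Q(\bxi)\ge\gamma w(\bxi')^2-2R^9\eta$. Since $1-h^2\ge\eta$, we obtain
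$$
1-F(\bxi)\ \ge\ \eta+\frac{4Q(\bxi)}\Lambda\ \ge\ \frac34\,\eta+\frac{4\gamma}{\Lambda}\,w(\bxi')^2 .
$$
If $\eta\ge\frac14$, the first term exceeds $\gamma/\Lambda$. If $\eta<\frac14$, then $w(\bxi')\ge w(\bxi)\ge\frac34-R^2/\Lambda\ge\frac12$, and the second term is at least $\gamma/\Lambda$. In both cases $F(\bxi)\le1-8\eps$. Hence $\nu\le(1+2\eps)(1-4\eps)\le1-2\eps$.
\end{proof}

Note that any method of accuracy $\eps$ separates these two cases. In case~a) the statement $(1-\eps)E_0\subset P$ is false, and in case~b) the statement $E_0\not\subset P$ is false.

\section{The complexity of Problem EE$_k$}\label{s.hard}

\subsection{Encoding a system of constraints}

A \emph{system of constraints} has $n$ unknowns $\alpha_i\in\{0,\dots,M-1\}$, where $M\ge2$, and $m$ forbidden patterns. A pattern is a nonempty set $I$ of indices together with values $(a_i)_{i\in I}$. A solution is an assignment that agrees with none of the patterns.

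We assume that $n=tr$ and split the unknowns into $t$ groups of size~$r$. Each group will be stored in one number, in base $b=16M$. To get the exact exponent, it is essential that $b/M$ is an absolute constant.

\begin{prop}\label{p.enc}
From a system of constraints one can construct, in time polynomial in $n,M,m$, an instance of Problem~EE$_k$ in $\re^{3n+1}$ such that $P$ is a polytope, $\nu\ge1+2\eps$ if the system has a solution, and $\nu\le1-2\eps$ otherwise. Here
\begin{equation}\label{eq.eps}
\eps^{-1}\ =\ 2^9\,(16M)^{2r}\,(2nM^2)^{10}.
\end{equation}
\end{prop}

\begin{proof}
\emph{The cone.} The coordinates are $w$ and three numbers $j_i,u_i,p_i$ for each unknown. Within one group, number the unknowns by $i=1,\dots,r$ and define the linear forms
$$
x_0=0,\qquad x_i=\frac{j_i+x_{i-1}}b,\qquad D_i(a)=u_i-2aj_i+a^2w .
$$
Let $X_1,\dots,X_t$ be the forms $x_r$ of the $t$ groups. Put
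$$
\omega_i=b^{-2(r-i+1)},\qquad y=\sum\omega_i(u_i+2p_i).
$$
Here and below a sum without limits runs over all unknowns of all groups. The cone $\mathcal C$ is given by
\begin{align}
&0\le j_i\le(M-1)w,\label{eq.c1}\\
&u_i-(2a+1)j_i+a(a+1)w\ge0,&&a=0,\dots,M-2,\label{eq.c2}\\
&p_i-ax_{i-1}+\tfrac1{16}D_i(a)\ge0,&&a=0,\dots,M-1,\label{eq.c3}\\
&\textstyle\sum_{i\in I}D_i(a_i)\ge w&&\text{for each pattern.}\label{eq.c4}
\end{align}
At the point $w=2$, $j_i=1$, $u_i=3$, $p_i=1$, every inequality holds with slack at least one. Indeed, there $D_i(a)\ge3$ and $ax_{i-1}\le\frac1{16}$. It follows that $R=2nM^2$ is a bound.

In each group, the identities $b^2x_i^2=j_i^2+2j_ix_{i-1}+x_{i-1}^2$ give $x_r^2=\sum_{i=1}^r\omega_i(j_i^2+2j_ix_{i-1})$. Consequently, for $w=1$,
\begin{equation}\label{eq.Q}
Q\ =\ \sum\omega_i\bigl[\,v_i+2(p_i-j_ix_{i-1})\bigr],\qquad\text{where }\ v_i=u_i-j_i^2 .
\end{equation}
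Also, for $w=1$, condition~\eqref{eq.c1} implies
\begin{equation}\label{eq.x}
0\ \le\ x_i\ \le\ \frac{M-1}{b-1}\ \le\ \frac1{16}.
\end{equation}

\emph{A solvable system.} Given a solution, put $w=1$, $j_i=\alpha_i$, $u_i=\alpha_i^2$, $p_i=\alpha_ix_{i-1}$. Then $D_i(a)=(\alpha_i-a)^2$, so~\eqref{eq.c4} holds. The left sides of~\eqref{eq.c2} and~\eqref{eq.c3} are
$$
(\alpha_i-a)(\alpha_i-a-1)\qquad\text{and}\qquad(\alpha_i-a)x_{i-1}+\tfrac1{16}(\alpha_i-a)^2 .
$$
Both are nonnegative, by~\eqref{eq.x} and because $\alpha_i-a$ is an integer. So the point lies in~$\mathcal C$. Its coordinates are at most $M^2\le R$, and $Q=0$ by~\eqref{eq.Q}.

\emph{An unsolvable system.} We show that $Q\ge\gamma w^2$ on $\mathcal C$ with $\gamma=b^{-2r}/4$. If $w=0$, then all $j_i$ vanish and $Q=0$. By homogeneity it remains to consider $w=1$.

Let $\alpha_i$ be an integer nearest to~$j_i$, and let $\delta_i=|j_i-\alpha_i|\le\frac12$. Take $a$ in~\eqref{eq.c2} such that $a\le j_i\le a+1$. This gives $v_i\ge\delta_i(1-\delta_i)$. Therefore,
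$$
\delta_i\le2v_i,\qquad D_i(\alpha_i)=v_i+\delta_i^2\le2v_i .
$$
Now~\eqref{eq.c3} with $a=\alpha_i$ and~\eqref{eq.x} yield
$$
p_i-j_ix_{i-1}\ \ge\ -\frac{\delta_i+D_i(\alpha_i)}{16}\ \ge\ -\frac{v_i}4 .
$$
Substituting in~\eqref{eq.Q}, we get
\begin{equation}\label{eq.low}
Q\ \ge\ \tfrac12\,b^{-2r}\sum v_i\ \ge\ 0 .
\end{equation}
The assignment $(\alpha_i)$ agrees with some pattern. For that pattern, \eqref{eq.c4} gives $1\le\sum_{i\in I}D_i(\alpha_i)\le2\sum v_i$. Hence $Q\ge\gamma$. It remains to apply Lemma~\ref{l.sym}.
\end{proof}

\subsection{The main theorem}

\begin{thm}\label{th.main}
Fix $k\ge2$ and consider Problem~EE$_k$ for polytopes $P=\co\{\pm\ba_1,\dots,\pm\ba_N\}$.

a) The problem is coNP-complete. In particular, maximising a positive semidefinite quadratic form of rank two over a centrally symmetric polyhedron is NP-hard.

b) Assume SETH. For all $\delta>0$ and $C\ge1$ there is a dimension $d$ such that no algorithm solves the problem in $\re^d$ with a given accuracy $\eps$ in time
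\begin{equation}\label{eq.time}
O\bigl(\eps^{-(k-1)/2+\delta}\,L^C\bigr).
\end{equation}

c) Assume ETH. No algorithm solves the problem exactly in time $g(d)L^{o(d)}$, for any computable function~$g$.
\end{thm}

\begin{proof}
We add unconstrained unknowns whenever it is necessary to make $n$ divisible by~$t$.

a) If $\nu>1$, then by~\eqref{eq.nu} some vertex of $P^\circ$ certifies this, and that vertex has polynomial bit length. So the problem is in coNP. An instance of 3-SAT is a system of constraints with $M=2$ and one pattern for each nontrivial clause. By Proposition~\ref{p.enc}, it is unsatisfiable precisely when $E_0\subset P$. The second assertion follows from~\eqref{eq.nu} with $k=2$.

b) Suppose that for some $\delta$ and $C$ there is an algorithm with the time~\eqref{eq.time} in every dimension. We may assume that $\delta<t/2$. Fix~$q$, and let $r$ be a large constant, to be chosen. Take an instance of $q$-SAT with $s$ variables and without repeated clauses. Split the variables into $n=tr$ blocks of size at most $\lceil s/n\rceil$. Regard each block as one unknown, with $M=2^{\lceil s/n\rceil}$ values.

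A clause meets at most $q$ blocks, so it is equivalent to at most $M^q$ forbidden patterns. Hence $m\le M^q\,\mathrm{poly}(s)$. Apply Proposition~\ref{p.enc}. The dimension $d=3n+1$ does not depend on~$s$. The input size and the time of the construction are at most $M^{c_0q}\,\mathrm{poly}(s)$, where $c_0$ does not depend on $r$ or~$q$. By~\eqref{eq.eps}, we have $\eps^{-1}=O(M^{2r+20})$.

So satisfiability is decided in time $M^\kappa\,\mathrm{poly}(s)$, where
$$
\kappa\ =\ (2r+20)\Bigl(\frac t2-\delta\Bigr)+c_0qC\ \le\ n\Bigl(1-\frac{2\delta}t\Bigr)+10t+c_0qC .
$$
Choose $r$ so large that $\kappa<n(1-\delta/t)$. Since $M^n=O(2^s)$, the time is $O(2^{(1-\delta/t)s})$. The number $1-\delta/t$ does not depend on~$q$, which contradicts SETH.

c) Under ETH, a clique of size $n$ in a graph with $M$ vertices cannot be detected in time $g(n)M^{o(n)}$~\cite{CHKX}. Take $n$ unknowns ranging over the vertices. For each pair of unknowns, forbid all pairs of equal or nonadjacent vertices. There are at most $n^2M^2$ patterns. Proposition~\ref{p.enc} gives an instance with $d=3n+O(1)$ and with $L$ polynomial in $n,M$, and the assertion follows.
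\end{proof}

It is observed in~\cite[Section~4.3]{MP} that in a fixed dimension Problem~EE has a polynomial solution, whose degree grows linearly with~$d$. Part~c) shows that, under ETH, the degree cannot be $o(d)$.

\begin{rmk}
{\em The lower bounds do not rely on the ellipses of $P$ being degenerate. Replace each segment $[-\ba_j,\ba_j]$ by the ellipse with conjugate radii $\ba_j$ and $\frac\eps2\ba_{j'}$, where $\ba_{j'}$ is not parallel to~$\ba_j$. The new body lies between $P$ and $(1+\frac\eps2)P$. Since $(1-\eps)(1+2\eps)>1+\frac\eps2$, the accuracy $\eps$ still separates the two cases.}
\end{rmk}

If the dimension is allowed to grow, the factor $\eps^{\delta}$ can be replaced by logarithms.

\begin{thm}\label{th.log}
Suppose there is $C$ such that, for every $A$, Problem~EE$_2$ for polytopes can be solved with accuracy $\eps\le\frac12$ in time $O\bigl(\eps^{-1/2}L^C\log^{-A}(1/\eps)\bigr)$. Then some language in NEXP has no Boolean formulas of polynomial size.
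\end{thm}

The proof is in the Appendix.

\section{The corner cutting method}\label{s.cut}

In this section $P$ is any convex body symmetric about the origin. We count exact evaluations of the norm $f(\bu)=\|V\bu\|_P$ on~$\re^k$. All constants depend on $k$ only.

\subsection{The algorithm}

We use nested partitions of the unit sphere of $\re^k$ into \emph{cells} of levels $l=0,1,\dots$ Each cell is the union of $2^t$ cells of the next level. A cell of level~$l$ has a centre~$\bc$, lies within the angle $\tau=2^{-l}\tau_0\le\pi/4$ from~$\bc$, and has area at least $c_k\tau^t$, where $c_k>0$. We call $\tau$ its radius. For example, one can project onto the sphere the dyadic subdivisions of the facets of a cube, starting from a fine enough one.

For $k=2$ we take the four quarter circles and halve them repeatedly. Then $V\bc/\cos\tau$ is a corner of a polygon circumscribed about~$E_0$, and we get the method of~\cite[Section~7]{MP}.

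\subsubsection*{Initialisation}
The list consists of all cells of level zero.

\subsubsection*{Main loop}
Select a cell of the list with the largest value $\beta=f(\bc)/\cos\tau$. Then apply one of the following rules, the same one throughout.
\begin{itemize}
\item \emph{Approximate rule.} If $\cos\tau\ge1-\eps$, return $\beta$ and stop.
\item \emph{Exact rule.} If $\beta\le1$, return $E_0\subset P$ and stop. If $f(\bc)>1$, return $E_0\not\subset P$ and stop.
\end{itemize}
If the algorithm has not stopped, \emph{cut} the selected cell, that is, replace it by its $2^t$ parts.

\begin{lma}\label{l.cell}
The selected cell satisfies $\beta\cos\tau\le\nu\le\beta$. Moreover, $f\ge\nu\cos2\tau$ on this cell.
\end{lma}

\begin{proof}
For a unit vector $\bu_0$, choose $\bz$ such that $(\bz,\bu_0)=f(\bu_0)$ and $(\bz,\bu)\le f(\bu)$ for all~$\bu$. Then $|\bz|\le\nu$.

First let $\bu_0$ maximise $f$ on the sphere. Then $\bz=\nu\bu_0$. So the cell of the list that contains $\bu_0$ has the value at least~$\nu$, and hence $\beta\ge\nu$. Also $\beta\cos\tau=f(\bc)\le\nu$.

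Now let $\bu_0=\bc$ be the centre of the selected cell. We have $(\bz,\bc)\ge\nu\cos\tau$. Hence the component of $\bz$ orthogonal to $\bc$ has length at most $\nu\sin\tau$. For $\bu$ in the cell, this gives $f(\bu)\ge(\bz,\bu)\ge\nu\cos^2\tau-\nu\sin^2\tau$.
\end{proof}

Thus, the exact rule gives only correct answers. The approximate rule gives $(1-\eps)\beta\le\nu\le\beta$, which yields the accuracy $\eps$ in the sense of Definition~\ref{d.app}.

\subsection{The complexity of the algorithm}

The \emph{$\sigma$-perturbation} of the ellipsoid replaces $V$ by $V(I+\sigma Z)$, where $Z$ is uniformly distributed in the set of $k\times k$ matrices with $\|Z\|_F\le1$. It changes neither $P$ nor the span of~$E_0$.

\begin{thm}\label{th.cut}
For every $k\ge2$ there are $C_k,\sigma_k>0$ such that the following holds for all $d,P,V$, all $\eps\in(0,1)$ and all $\sigma\in(0,\sigma_k]$.

a) With the approximate rule, the algorithm makes at most $C_k\,\eps^{-(k-1)/2}$ evaluations.

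b) With the approximate rule and after the $\sigma$-perturbation, the expected number of evaluations is at most
$$
C_k\,\sigma^{-(k-1)/2}\,\max\Bigl\{1,\ \log\frac\sigma\eps\Bigr\}.
$$

c) With the exact rule and after the $\sigma$-perturbation, the algorithm stops almost surely. The expected number of evaluations is at most $C_k\,\sigma^{-(k-1)/2}$.
\end{thm}

Part~a) is the usual bound for a net on the sphere. In parts~b) and~c) we bound the number of cuts by the size of the set of almost maximal points, as is customary for branch and bound methods~\cite{Mun}. That set is estimated in the next lemma, whose proof uses Minty's change of variables for monotone maps~\cite{Min}.

\begin{lma}\label{l.area}
Let $\sigma_k$ be small enough and $0<\eta\le\sigma\le\sigma_k$. For the $\sigma$-perturbed $f$ and $\nu$, let $S$ be the area of the set $\{|\bu|=1\ |\ f(\bu)\ge e^{-\eta}\nu\}$. Then
$$
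\mathbb E\,S\ =\ O\bigl((\eta/\sigma)^{t/2}\bigr),\qquad
\mathbb E\bigl[S\cdot\mathbf 1_{\{|\log\nu|\le\eta\}}\bigr]\ =\ O\bigl((\eta/\sigma)^{t/2+1}\bigr).
$$
\end{lma}

\begin{proof}
Let $f_0$ be the unperturbed norm and $W=(I+\sigma Z)^{-1}$. We take $\sigma_k\le\frac1{10}$. The matrix $W$ lies in the ball $\|W-I\|_F\le2\sigma$ and has density $O(\sigma^{-k^2})$. Put
$$
\nu(W)=\max_{\bv\ne0}\frac{f_0(\bv)}{|W\bv|},\qquad
S(W)=\mathrm{area}\,\Bigl\{|\bv|=1\ \Big|\ \frac{f_0(\bv)}{|W\bv|}\ge e^{-\eta}\nu(W)\Bigr\}.
$$
Then $\nu=\nu(W)$. The map $\bv\mapsto W\bv/|W\bv|$ of the sphere has a bounded Jacobian, so $S=O(S(W))$. Let $\mathcal B$ be the ball $\|W-I\|_F\le8k\sigma$. For the first estimate it suffices to prove that
\begin{equation}\label{eq.int}
\int_{\mathcal B}S(W)\,dW\ =\ O\bigl(\sigma^{k^2}(\eta/\sigma)^{t/2}\bigr).
\end{equation}

Cover the sphere by a bounded number of caps of a small fixed size, chosen below. The ball $\mathcal B$ is invariant under orthogonal conjugation, and $f_0$ is an arbitrary norm. So it is enough to consider the directions $\bv=(1,\bx)$, where $\bx\in\re^t$ and $|\bx|\le\theta$.

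Write the first row of $W$ as $(W_{11},-\bq)$, $\bq\in\re^t$, and fix all entries except~$\bq$. The admissible vectors $\bq$ form a ball of radius at most $8k\sigma$ centred at zero. For the function $\varphi(\bx,\bq)=-\log|W\bv|$ we have
$$
\nabla_{\bq}\,\varphi\ =\ \frac{(W\bv,\be_1)}{|W\bv|^2}\ \bx .
$$
At $\bx=0$, $W=I$, the derivative $H$ of this vector with respect to $\bx$ is the identity matrix. By continuity we can choose $\theta\le1$ and $\sigma_k$ such that $(H\bz,\bz)\ge\frac12|\bz|^2$ for all~$\bz$, whenever $|\bx|\le\theta$ and $W\in\mathcal B$.

Let $\Omega$ be the set of pairs $(\bx,\bq)$ for which $\log f_0(\bv)+\varphi(\bx,\bq)\ge\log\nu(W)-\eta$. Take two points $(\bx,\bq)$, $(\bx',\bq')$ of~$\Omega$. Compare $\bx$ with $\bx'$ at the parameter~$\bq$, compare $\bx'$ with $\bx$ at the parameter~$\bq'$, and add the two inequalities. The terms with $f_0$ cancel, and we get
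$$
\varphi(\bx,\bq)-\varphi(\bx',\bq)-\varphi(\bx,\bq')+\varphi(\bx',\bq')\ \ge\ -2\eta .
$$
The left side is the mean value of $\bigl(H(\bx-\bx'),\bq-\bq'\bigr)$ over the product of the segments $[\bx,\bx']$ and $[\bq,\bq']$. If $\bq+\sigma\bx=\bq'+\sigma\bx'$, it is at most $-\frac\sigma2|\bx-\bx'|^2$. In this case $|\bx-\bx'|^2\le4\eta/\sigma$.

Now make the volume preserving change $(\bx,\bq)\mapsto(\bx,\bq+\sigma\bx)$. The new second variable ranges over a ball of radius $O(\sigma)$. For each of its values, the section of $\Omega$ has diameter at most $2\sqrt{\eta/\sigma}$. Hence the volume of $\Omega$ is $O\bigl(\sigma^t(\eta/\sigma)^{t/2}\bigr)$. Integration over the other $k^2-t$ entries of $W$ gives~\eqref{eq.int}.

For the second estimate, let $\mathcal D$ be the set of $W$ with $\|W-I\|_F\le2\sigma$ and $|\log\nu(W)|\le\eta$. For $\lambda>0$ we have $S(\lambda W)=S(W)$ and $\nu(\lambda W)=\nu(W)/\lambda$. So the sets $e^{3\eta j}\mathcal D$, for integers $0\le j\le\sigma/\eta$, are disjoint. They lie in~$\mathcal B$, because $e^{3\sigma}\le1+4\sigma$. The integral of $S(W)$ over each of them is at least its integral over~$\mathcal D$. Therefore the latter is at most $\eta/\sigma$ times the integral~\eqref{eq.int}.
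\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.cut}]
Each cut requires $2^t$ evaluations, so it suffices to count the cuts. There are $O(\tau^{-t})$ cells of radius~$\tau$, and the radii form a geometric progression.

a) A cell is cut only if $\cos\tau<1-\eps$, which implies $\tau^2>2\eps$. There are $O(\eps^{-t/2})$ such cells.

b) The levels with $3\tau^2>\sigma$ contain $O(\sigma^{-t/2})$ cells in total. Consider a level with $\eta=3\tau^2\le\sigma$. Then $\cos2\tau\ge e^{-\eta}$. By Lemma~\ref{l.cell}, every cut cell of this level lies in the set of Lemma~\ref{l.area}. So the expected number of these cells is
$$
O\bigl(\tau^{-t}\,\mathbb E\,S\bigr)\ =\ O(\sigma^{-t/2}).
$$
The number of levels with $2\eps<\tau^2\le\sigma/3$ is $O(\max\{1,\log(\sigma/\eps)\})$.

c) A cell is cut only if $\beta\cos\tau\le1<\beta$. By Lemma~\ref{l.cell}, then $\cos\tau<\nu\le1/\cos\tau$. For $\eta=3\tau^2\le\sigma$, this implies $|\log\nu|\le\eta$. The second estimate of Lemma~\ref{l.area} bounds the expected number of cuts at this level by $O(\sigma^{-t/2}\,\tau^2/\sigma)$. The sum of these bounds over all such levels is $O(\sigma^{-t/2})$. The other levels are counted as in~b).
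\end{proof}

For $k=2$ and a fixed $\sigma$, part~b) says that every further digit of $\nu$ costs a bounded expected number of conic programs. This agrees with the experiments of~\cite{MP}.

\begin{rmk}
{\em Suppose that SETH holds also for randomised algorithms with bounded error. Then the exponent of $\sigma$ in part~c) cannot be lowered by any algorithm that is polynomial in~$L$ and reads the digits of $Z$ on demand. Indeed, the $\sigma$-perturbation multiplies $\nu$ by a factor between $1-\sigma$ and $1+\sigma$. For $\sigma=\eps$ it does not change the answer for the instances of Proposition~\ref{p.enc}. So one can perturb such an instance, run the algorithm for three times the bound on its expected time, and argue as in Theorem~\ref{th.main}\,b).}
\end{rmk}

\section{Applications}\label{s.app}

\subsection{Verification of an extremal norm}

A norm is \emph{extremal} for a family of matrices if the largest of their induced norms equals the joint spectral radius. If that radius is known and the unit ball is a polytope given by its vertices, then extremality is verified by linear programming. One ellipse among the vertices changes this.

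\begin{cor}
It is coNP-hard to decide whether a given elliptic polytope defines an extremal norm for a given pair of matrices $A_1,A_2$. This holds even if the polytope has only one nondegenerate ellipse, the joint spectral radius is one, and it is attained by $A_1$, whose leading eigenvalues are not real.
\end{cor}

\begin{proof}
Take an instance $V,P$ of Problem~EE$_2$ with a polytope~$P$. Let $U$ be the rotation of the plane with the eigenvalues $(3\pm4i)/5$. In $\re^2\oplus\re^d$, put
$$
A_1(\bu,\bx)=(U\bu,0),\qquad A_2(\bu,\bx)=(0,V\bu),\qquad P'=\co\,\bigl\{B^2\oplus0,\ 0\oplus P\bigr\}.
$$
The only nonzero products are $A_1^j$ and $A_2A_1^j$. So the joint spectral radius is one, and it is attained by~$A_1$. We always have $A_1P'\subset P'$, while $A_2P'\subset P'$ is equivalent to $VB^2\subset P$. Now apply Theorem~\ref{th.main}\,a).
\end{proof}

\subsection{Quadratic programming with few negative eigenvalues}

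Consider the minimisation of a quadratic function over a polytope given by linear inequalities. A feasible point is an \emph{$\eps$-solution} if its value exceeds the minimum by at most $\eps$ times the difference between the maximum and the minimum. For a fixed number $t$ of negative eigenvalues of the Hessian, the algorithm of Vavasis~\cite{V} finds an $\eps$-solution by solving $\eps^{-t/2}\,\mathrm{poly}(d)$ convex quadratic programs.

\begin{cor}
Assume SETH. For all $t\ge1$, $\delta>0$ and $C\ge1$ there is a dimension $d$ in which no algorithm finds an $\eps$-solution in time $O(\eps^{-t/2+\delta}L^C)$. This holds already for concave quadratic functions of rank~$t$.
\end{cor}

\begin{proof}
In the notation of the proof of Proposition~\ref{p.enc}, minimise $Q=y-\sum X_i^2$ over the polytope $\mathcal C\cap\{w=1,\ \|\bxi\|_\infty\le R\}$. It is nonempty, since it contains half of the interior point given there. On this polytope $0\le Q\le y\le R^2$, because the derivation of~\eqref{eq.low} did not use unsolvability. The minimum is zero if the system is solvable, and at least $\gamma$ otherwise. So an $\eps$-solution with $\eps=\gamma/(2R^2)$ decides solvability. For fixed $r$ we have $\eps^{-1}=O(M^{2r+4})$, and the proof of Theorem~\ref{th.main}\,b) applies.
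\end{proof}

\appendix
\section{Appendix}

\subsection*{Proof of Theorem~\ref{th.log}}

We need an encoding of $n$ Boolean variables with $\eps$ equal to $4^{-n}$, up to a polynomial factor. It is obtained by successive reflections. They were used by Ben-Tal and Nemirovski~\cite{BTN} to approximate a disc, by Yarotsky~\cite{Y} to approximate a parabola, and in~\cite[Theorem~3.4]{MP} to produce many local maxima. We attach to each reflection a variable that records the side of the mirror.

Take a Boolean formula in $n$ variables, that is, a binary tree of AND and OR gates with literals at the leaves. Let it have $m$ nodes, and let $m_g$ be the number of nodes in the subtree of a node~$g$. The coordinates are $w$, the numbers $x_i,s_i$ for $i=1,\dots,n$, and a number $z_g$ for each node. Put $x_0=0$ and
$$
c_i=\frac{w+x_{i-1}}2,\qquad X_1=x_n,\qquad y=\sum_{i=1}^n4^{i-n-1}(w+2x_{i-1}).
$$
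The cone $\mathcal C$ is given by
\begin{equation}\label{eq.fold}
c_i\pm x_i\ \ge\ 2^{-i-1}(w\pm s_i),\qquad w\pm s_i\ \ge\ 0,
\end{equation}
with matching signs, and by the following conditions:
\begin{itemize}
\item $z_g\le(w+s_i)/2$ if $g$ is the $i$th variable, and $z_g\le(w-s_i)/2$ if $g$ is its negation;
\item $z_g\le z_{g'}$ and $z_g\le z_{g''}$ if $g$ is the AND of $g'$ and $g''$;
\item $z_g\le z_{g'}+z_{g''}$ if $g$ is the OR of $g'$ and $g''$;
\item $z_g\ge w/4$ if $g$ is the root.
\end{itemize}
The point $w=8m$, $x_i=s_i=0$, $z_g=4m-m_g$ shows that $R=8m$ is a bound. Since $4c_i^2=w(w+2x_{i-1})+x_{i-1}^2$, we have
\begin{equation}\label{eq.tel}
Q\ =\ wy-x_n^2\ =\ \sum_{i=1}^n4^{i-n}(c_i^2-x_i^2).
\end{equation}

Suppose the formula has a satisfying assignment. Put $w=1$, let $s_i=1$ for true variables and $s_i=-1$ for false ones, and define $x_i=s_ic_i$ recursively. Let $z_g\in\{0,1\}$ be the truth value of~$g$. By induction, $|x_i|\le1-2^{-i}$ and $c_i\ge2^{-i}$. So~\eqref{eq.fold} holds, the point lies in~$\mathcal C$, and $Q=0$ by~\eqref{eq.tel}.

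Suppose the formula is unsatisfiable, and take any point of~$\mathcal C$. Multiplying the two first inequalities in~\eqref{eq.fold} and using~\eqref{eq.tel}, we obtain
$$
Q\ \ge\ 4^{-n-1}\sum_{i=1}^n(w^2-s_i^2)\ \ge\ 4^{-n-1}\,w\Delta,\qquad\text{where }\ \Delta=\max_i\,(w-|s_i|)\ge0 .
$$
Declare the $i$th variable true if $s_i\ge0$ and false otherwise. Induction over the tree shows that $z_g\le m_g\Delta/2$ for every false node. The root is false, so $\Delta\ge w/(2m)$. Hence $Q\ge\gamma w^2$ with $\gamma=4^{-n-1}/(2m)$.

Lemma~\ref{l.sym} now gives an instance of Problem~EE$_2$ with $L$ polynomial in $n,m$ and with $\eps^{-1}=2^{10}\cdot4^n\,m\,(8m)^{10}$. Under the assumption of the theorem, for all constants $c$ and $A$, satisfiability of formulas of size $n^c$ is therefore decided in time $O(2^n/n^A)$. By the theorem of Williams~\cite{W}, such an algorithm implies that NEXP has no formulas of polynomial size.\qed

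\end{document}
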